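# How Hard Are the Functions Constructed from Learning Algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans, Kothari and Oliveira showed that a deterministic learner for a class $\mathcal C$ can be turned into an explicit function that is far from every concept in $\mathcal C$. The distance is about $1/M$ for mistake bound $M$, and $\tau/4$ for correlational statistical queries (CSQs) of tolerance $\tau$. For general statistical queries (SQs) their result is conditional. We ask how much hardness can be extracted from a learner, and at what cost. We show:

- An SQ learner with $r$ rounds of $q$ queries unconditionally yields a function at distance nearly $\tau/2$, using $(q+1)^r$ calls to the learner up to polynomial factors. Conversely, a black-box construction needs $\Omega(\min\{(q+1)^r,2^{n/4}\})$ calls just to get outside $\mathcal C$.
- For CSQ learners there is a sharp threshold at $\tau/2$. Every constant below $1/2$ is achievable in polynomial time. Every constant above $1/2$ requires exponentially many calls, and achieving it efficiently by any method would give an $\Omega(n^2/\log n)$ lower bound on general circuits for $\mathsf E$.
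- For mistake-bounded learners, the best distance achievable with $t$ calls is $\Theta((\log t)/M)$. Distance $M^{\gamma-1}$ for some $\gamma>0$ is efficiently achievable, by any method, if and only if $\mathsf E$ requires circuits of exponential size.

Our SQ construction uses the input of the hard function as a source of randomness. The matching lower bound obtains a learner from Brouwer's fixed-point theorem. The consequences for circuits come from learnable classes that approximate all small circuits.

## 1 Introduction

Fortnow and Klivans [FK09] proved that efficient learning algorithms imply circuit lower bounds, and Harkins and Hitchcock [HH11] strengthened their conclusion. Klivans, Kothari and Oliveira [KKO13] made the connection direct: their hard function simply runs a deterministic learner on carefully chosen answers. Later work treated randomized and quantum learners, with hard functions in randomized or quantum classes [Vol14, OS17, AGG+21].

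The functions of [KKO13] are only mildly hard on average. Standard hardness amplification does not help, since it needs a lower bound against majorities of concepts, about which the learner says nothing. This raises a question that, to our knowledge, has not been studied: *how far from a class can we get, knowing only a learner for it?*

We call the distance from $f$ to the nearest concept the *hardness* of $f$. A *$t$-call construction* computes each value $f(x)$ with $t$ black-box calls to the learner. The constructions of [KKO13] from mistake-bounded, exact and CSQ learners all have this form. We determine what such constructions can achieve, and we show what doing substantially better by other methods would imply.

### 1.1 Our Results: The Cost of Adaptive Statistical Queries

An SQ learner can ask for the mean of a function that does not involve the target, and a deterministic simulation does not know how to answer. For this reason, Theorem 25 of [KKO13] concludes only that either a hard function exists or $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf P$. Removing the second alternative was left open. We show that the cost of doing so is governed by adaptivity.

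**Theorem 1.** *Consider SQ learners with tolerance $\tau\le1/4$ and $r$ rounds of $q$ queries. For every constant $\eta>0$, there is a construction with hardness $(1/2-\eta)\tau$ that makes $(q+1)^r\cdot\mathsf{poly}(n,q,r,1/\tau)$ calls. Every construction that guarantees nonzero hardness makes more than $\frac1{16}\min\{(q+1)^r,2^{n/4}\}$ calls.*

So the alternative can be removed for any constant number of rounds, and rounds of correlational queries need not be counted. For unrestricted adaptivity it cannot be removed by a relativizing proof (Corollary 11).

The upper bound combines three earlier ideas: the discrepancy argument of [KKO13], the shifted rounding of Saks and Zhou [SZ99], and the use of the input as randomness, due to Goldreich and Wigderson [GW02].

The closest technical work is that of Hoza and Klivans [HK18] on adaptive estimation. They reuse $n$ random bits at a loss of $(q+1)^{O(r)}$ in failure probability, and they prove a randomness lower bound for estimators that evaluate each function once. Topological lower bounds are also known in replicable learning [CMY23, DPVV23], including the optimal list size $q+1$ for one round of $q$ coins. Our lower bound faces two further difficulties. The construction reads values of its own choice, rather than random samples, and the learner must learn the very function that is constructed from it.

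### 1.2 Our Results: A Threshold at $\tau/2$

For CSQ learners, our construction raises the constant $1/4$ of [KKO13] to $1/2-\eta$. This much also follows by adjusting the parameters of their proof. The surprise is that the constant can be raised no further.

**Theorem 2.** *Fix $0<\eta\le1/6$. A construction with hardness greater than $(1/2+\eta)\tau$ for all CSQ learners with $Q$ queries makes $\Omega(\tau\min\{2^Q,2^{n/4}\})$ calls. Moreover, if this hardness can always be achieved in time polynomial in $1/\tau$ and the learner's running time, then $\mathsf E$ requires circuits of size $\Omega(n^2/\log n)$.*

The second statement has no black-box restriction. For comparison, the best lower bound on general circuits that we know of, even for $\mathsf E^{\mathsf{NP}}$, is the recent $\Omega(n\sqrt{\log n})$ at infinitely many lengths (see the account in [WW26]).

### 1.3 Our Results: Optimal Hardness from Mistake Bounds

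For mistake-bounded learners we improve the hardness $1/M$ of [KKO13] by a logarithmic factor, and we prove that the new bound is optimal.

**Theorem 3.** *Suppose $2^n\ge16M$ and $t\ge(nM)^2$. The best hardness that a $t$-call construction can guarantee for mistake bound $M$ is $\Theta(\min\{1,(\log t)/M\})$.*

The construction extends the remote point bound of Alon, Panigrahy and Yekhanin [APY09] from linear spaces to all mistake-bounded classes. A polynomial improvement turns out to be equivalent to a central conjecture.

**Theorem 4.** *Hardness $M^{\gamma-1}$ is achievable in polynomial time for some $\gamma>0$ if and only if $\mathsf E$ requires circuits of size $2^{\Omega(n)}$. In that case hardness $1/2-o(1)$ is achievable as well.*

Theorem 20 gives the precise statement. Alman and Williams [AW17] found a related phenomenon for sign-rank, where sufficiently strong rigidity gives lower bounds for depth-two threshold circuits. Our consequence is for general circuits, and it has a converse.

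Finally, [KKO13] obtain no average-case hardness from exact learners. Proposition 18 shows that this is inherent in black-box constructions.

## 2 Preliminaries and Notation

Let $X=\{-1,1\}^n$, with $n$ sufficiently large. Boolean functions take values in $\{-1,1\}$, and expectations and densities refer to the uniform distribution on $X$. We write $\langle f,g\rangle=\mathbb E[fg]$, $\mathrm{dist}(f,g)=\Pr[f\ne g]$ and $\mathrm{dist}(f,\mathcal C)=\min_{c\in\mathcal C}\mathrm{dist}(f,c)$. As usual, $\log$ is base two and $\mathsf E=\mathsf{DTIME}(2^{O(n)})$.

All learners are deterministic and may be improper. A learner's time bound $T$ covers each of its moves and each evaluation of a query or hypothesis at a point. Learners are clocked, so their bounds on time, queries and rounds hold for arbitrary answers. Parameters that depend on $n$ are assumed to be constructible.

### 2.1 Learning Models

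A *mistake-bounded learner* receives points one at a time, predicts the label of each, and is then told the label. It has mistake bound $M$ for $\mathcal C$ if it errs at most $M$ times on every sequence labelled by a concept in $\mathcal C$. An *exact learner* identifies the target from membership and equivalence queries.

A *statistical query* is a function $\psi:X\times\{-1,1\}\to[-1,1]$. We write it as $\psi(x,y)=a(x)+b(x)y$, where $a,b:X\to[-1,1]$. An answer is *valid* for the target $c$ if it is within $\tau$ of $\mathbb E[a]+\langle b,c\rangle$. An SQ learner has error $\epsilon$ if, whenever all answers are valid for some $c\in\mathcal C$, it outputs a Boolean $h$ with $\mathrm{dist}(h,c)\le\epsilon$. As in Theorems 23 and 25 of [KKO13], the parameters $\epsilon,\tau$ are given and satisfy $\tau\le1-2\epsilon$.

Queries are submitted in batches, and each batch may depend on earlier answers. The learner may declare a batch *correlational*, meaning that $a=0$ in all its queries. Every other batch is called a *round*. A *CSQ learner* has only correlational batches.

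### 2.2 Black-Box Constructions

A *call* supplies the learner with a transcript of earlier interaction and a point of $X$. It returns the learner's next move. If the move consists of functions (queries, a hypothesis, or a prediction rule), the call returns the value of one specified function at the supplied point.

A *$t$-call construction* is a deterministic procedure that, given $x$ and the learner's parameters, makes at most $t$ calls and outputs $f(x)\in\{-1,1\}$. Our lower bounds count only calls. Our upper bounds also run in time $\mathsf{poly}(n,t,T)$.

### 2.3 Tools

**Fact 5** (Conditional expectations; see [AS16])**.** *Given $m$ vectors in $[-1,1]^B$, one can find in deterministic polynomial time a vector $\chi\in\{-1,1\}^B$ such that $|\frac1B\sum_i\chi_ig_i|\le2\sqrt{\ln(2m)/B}$ for each given vector $g$.*

**Fact 6** (Small bias [AGHP92])**.** *For all $N$ and $\xi>0$, there is a generator with seed length $O(\log(N/\xi))$ and output in $\{-1,1\}^N$ such that every nonempty product of output coordinates has mean at most $\xi$ in absolute value. Each coordinate is computable in time polynomial in the seed length.*

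**Fact 7** (Dispersers with logarithmic entropy loss [TUZ07])**.** *There is a constant $\kappa$ such that for all $\ell\ge2$ and $m$ there is a $\mathsf{poly}(\ell,m)$-time map $\Gamma$ with the following property. It sends each $\ell$-bit string to a subset of $\{0,1\}^m$ of size at most $\ell^\kappa$, and the images of any $\ell^\kappa2^m$ distinct strings together cover more than half of $\{0,1\}^m$.*

## 3 SQ Learners with Few Rounds Yield Hard Functions

We divide $X$ into small blocks, and each block estimates the required means by sampling, with itself as the seed. Different blocks obtain different estimates. We show that, after rounding, one run of the learner is nevertheless shared by almost all blocks.

**Theorem 8** (Hard Functions from SQ Learners)**.** *Suppose $\mathcal C$ has an SQ learner with tolerance $\tau$, at most $Q$ queries in total, and at most $r$ rounds of at most $q$ queries. Let $0<\eta<1/2$, $\alpha=\eta\tau$ and $m=(Q+1)(q+1)^r$, and assume $2^n\ge16\ln(2m)/\alpha^2$. Then a construction with $(q+1)^r\cdot\mathsf{poly}(n,Q,1/\alpha)$ calls computes a function $f$ with*
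$$\mathrm{dist}(f,\mathcal C)>(1/2-\eta)\tau .$$

*Proof.* Let $B$ be the least power of two that is at least $16\ln(2m)/\alpha^2$. Partition $X$ into lexicographically consecutive blocks of size $B$. Put
$$\Delta=\frac{\alpha}{3(q+1)},\qquad \xi^2=\frac{\alpha\Delta^2}{2(Q+1)},\qquad \Lambda_j=\alpha\Big(\mathbb Z+\frac j{q+1}\Big)\quad(0\le j\le q).$$
Let $S$ be the multiset of outputs of the generator in Fact 6, with length $n$ and bias $\xi$. For a block $P$, let $\mathrm{est}_P(a)$ be the average of $a(x\circ s)$ over $x\in P$ and $s\in S$, where $\circ$ is the coordinatewise product. Jensen's inequality and Parseval's identity give
$$\mathbb E_P\big(\mathrm{est}_P(a)-\mathbb E[a]\big)^2\le\mathbb E_x\big(\mathbb E_s\,a(x\circ s)-\mathbb E[a]\big)^2\le\xi^2.\tag{1}$$

> **Algorithm 1.** The hard function $f$ on input $x$.
>
> 1. Find the block $P$ containing $x$.
> 2. Run the learner once for each $\sigma\in\{0,\dots,q\}^r$. Answer correlational batches with zeros. Answer a query $a+by$ in round $i$ by rounding $\mathrm{est}_P(a)$ down to $\Lambda_{\sigma_i}$ and truncating to $[-1,1]$.
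> 3. Collect the functions $b$ and the hypotheses from all these runs. There are at most $m$.
> 4. Apply Fact 5 to their restrictions to $P$, and output the sign assigned to $x$.

All inputs in a block compute the same signs, and the number of calls is as claimed.

Define the *ideal run* for $\sigma$ as in Step 2, with $\mathbb E[a]$ in place of $\mathrm{est}_P(a)$. Distinct grids $\Lambda_j$ are at least $3\Delta$ apart, so any number is within $\Delta$ of at most one grid. The queries of round $i$ depend only on $\sigma_1,\dots,\sigma_{i-1}$, and there are at most $q$ of them. We can therefore choose $\sigma_1,\sigma_2,\dots$ in turn so that every mean in round $i$ is more than $\Delta$ away from $\Lambda_{\sigma_i}$. Fix this $\sigma$. Let $\mathcal G$ consist of the functions $b$ and the hypothesis $h$ of its ideal run.

By (1) and Chebyshev's inequality, all but a $Q\xi^2/\Delta^2\le\alpha/2$ fraction of the blocks estimate every mean in this ideal run to within $\Delta$. By induction on the batches, each such block reproduces the ideal run. On each such block, $fg$ then has average at most $\alpha/2$ in absolute value for every $g\in\mathcal G$. Hence $|\langle f,g\rangle|\le\alpha$ for all $g\in\mathcal G$.

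Suppose that $\mathrm{dist}(f,c)\le\tau/2-\alpha$ for some $c\in\mathcal C$. Then
$$|\langle c,g\rangle|\le\alpha+2\,\mathrm{dist}(f,c)\le\tau-\alpha\qquad\text{for all }g\in\mathcal G.$$
Each answer in the ideal run is within $\alpha$ of $\mathbb E[a]$, so it is valid for $c$. The learner's guarantee gives $\langle c,h\rangle\ge1-2\epsilon\ge\tau$. Since $h\in\mathcal G$, this is a contradiction. □

## 4 Adaptive Learners Defeat Black-Box Constructions

In this section we prove that both the factor $(q+1)^r$ and the constant $1/2$ in Theorem 8 are optimal. Our learner walks down a tree and outputs a hypothesis stored at the leaf it reaches. We arrange that valid answers always steer it to leaves that the construction rarely examines.

### 4.1 A Fixed-Point Lemma

Consider the complete $d$-ary tree of depth $r$, where $d\ge2$. Each non-root node $v$ carries a table $\varphi_v:X\to\{-1,1\}$. Each leaf $\ell$ also carries a table $h_\ell:X\to\{-1,1\}$.

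**Lemma 9** (Steering)**.** *Let $0<\zeta\le1/16$ and $1\le t\le\zeta\min\{d^r,2^{n/4}\}$. Suppose that for each $x\in X$, the value $f(x)$ is computed by a decision tree that reads at most $t$ table entries. Then one can fill in the tables and declare some non-root nodes* closed *so that:*

1. *$\varphi_v\equiv-1$ for every closed node $v$;*
2. *every internal node has a child $v$ with $\Pr[\varphi_v=1]\ge1-\zeta$;*
3. *$\mathrm{dist}(h_\ell,f)\le4\zeta$ for every leaf $\ell$ whose path from the root contains no closed node.*

*Proof.* Until the last step, set every $h_\ell\equiv1$. Let $N_\ell(x,\varphi)$ be the number of entries of $h_\ell$ read on input $x$, and put $W_\ell(\varphi)=\mathbb E_xN_\ell(x,\varphi)$.

**Step 1: the fixed point.** Let $\pi$ assign a probability $\pi_e\in[0,1]$ to each entry $e$ of the tables $\varphi_v$. Draw $\varphi$ by independently setting each entry $e$ to $1$ with probability $\pi_e$, and to $-1$ otherwise. Define
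$$w_v=\sum_{\text{leaves }\ell\text{ in the subtree of }v}\mathbb E_\varphi W_\ell,\qquad \rho_e=\Pr_{x,\varphi}[e\text{ is read on input }x].$$
These are polynomials in $\pi$, and they satisfy $w_{\rm root}\le t$ and $\sum_e\rho_e\le t$.

Let $w_v^*$ be the least value of $w$ among $v$ and its siblings. Put $\theta=\zeta^2/(4t^3)$, and write $[u]$ for the truncation of $u$ to $[0,1]$. For each entry $e$ of $\varphi_v$, define
$$\Phi(\pi)_e=\Big[1-\frac{w_v-w_v^*}{\zeta}\Big]\cdot\Big[2-\frac{\rho_e}{\theta}\Big].$$
This is a continuous map from a finite-dimensional cube to itself. By Brouwer's theorem it has a fixed point $\pi$, which we use from now on.

Declare $v$ closed if $w_v\ge w_v^*+\zeta$. Every entry of $\varphi_v$ then has $\pi_e=0$. If instead $w_v=w_v^*$, then every entry of $\varphi_v$ with $\rho_e\le\theta$ has $\pi_e=1$. The number of entries with $\rho_e>\theta$ is at most
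$$t/\theta=4t^4/\zeta^2\le4\zeta^22^n\le\zeta2^n.$$
So properties 1 and 2 hold for every $\varphi$ in the support of the distribution.

A non-closed child $v$ of a node $u$ has $w_v\le w_u/d+\zeta$. Therefore every leaf in property 3 satisfies
$$w_\ell\le t/d^r+2\zeta\le3\zeta.\tag{2}$$
The second factor of $\Phi$ also ensures that
$$\pi_e>0\quad\Longrightarrow\quad\rho_e<2\theta.\tag{3}$$

**Step 2: concentration.** Take independent $x,x',\varphi,\varphi'$. Let $\varphi''$ agree with $\varphi$ on the entries read in the computation $(x,\varphi)$, and with $\varphi'$ elsewhere. Since entries are independent, $\varphi''$ has the same distribution as $\varphi$ for each fixed $x,x'$. The computations $(x,\varphi)$ and $(x,\varphi'')$ are identical. Thus
$$\sum_\ell\mathbb E[W_\ell^2]=\mathbb E\sum_\ell N_\ell(x,\varphi)N_\ell(x',\varphi''),\qquad \sum_\ell w_\ell^2=\mathbb E\sum_\ell N_\ell(x,\varphi)N_\ell(x',\varphi').$$
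The two sums inside the expectations lie in $[0,t^2]$. They are equal unless the computation $(x',\varphi')$ reads an entry on which $\varphi'$ and $\varphi''$ differ. Such an entry has $\pi_e>0$ and is also read by the independent computation $(x,\varphi)$. By (3), this event has probability at most $\sum_{e:\pi_e>0}\rho_e^2\le2\theta t$. Hence
$$\mathbb E_\varphi\sum_\ell(W_\ell-w_\ell)^2\le2\theta t^3=\zeta^2/2.$$
We may therefore fix $\varphi$ in the support with $W_\ell\le w_\ell+\zeta$ for every leaf $\ell$.

**Step 3: the hypotheses.** Let $f$ be the function computed from the current tables. By (2), for each leaf in property 3, at most $2^nW_\ell\le4\zeta2^n$ entries of $h_\ell$ are read over all inputs together. Reset every entry $h_\ell(y)$ that no input reads to $f(y)$. No computation changes, so $f$ is unchanged, and property 3 holds. □

### 4.2 The Number of Calls for SQ Learners

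**Theorem 10** (Adaptivity Forces Many Calls)**.** *Let $0<\zeta\le1/16$, $\tau\le1/2$ and $1\le t\le\zeta\min\{(q+1)^r,2^{n/4}\}$. For every $t$-call construction there is a class $\mathcal C$, and an SQ learner for it with tolerance $\tau$, error $4\zeta$ and $r$ rounds of $q$ queries, such that the constructed function belongs to $\mathcal C$.*

*Proof.* Let $d=q+1$. The learner starts at the root. At an internal node it asks for $\mathbb E[\varphi_v]$ for each of the first $q$ children $v$. It moves to the first of these children that receives a positive answer, or to the last child if there is none. At a leaf $\ell$ it outputs $h_\ell$.

The learner's position depends only on the supplied answers, so each call reads at most one table entry. Apply Lemma 9 and set $\mathcal C=\{f\}$.

Suppose all answers are valid. A queried closed child receives a negative answer. The child given by property 2 is not closed, and if it is queried its answer is at least $1-2\zeta-\tau>0$. So if no answer is positive, that child is the last one. In either case the learner avoids closed nodes, and property 3 bounds its error. □

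Theorem 1 follows from Theorems 8 and 10, with $\zeta=1/16$.

**Corollary 11.** *Relative to some oracle, there is a class $\mathcal C$ of linear-size circuits that is SQ learnable in polynomial time, with constant tolerance and error $2^{-\Omega(n)}$, such that every function computable in time $2^{n/8}$ lies in $\mathcal C$ at infinitely many input lengths.*

*Proof.* For each $n$, the oracle stores the tables of a binary tree of depth $n$, along with $2^{2n}$ auxiliary tables. All entries are initially $1$. We use the learner of Theorem 10 with $q=1$ and $r=n$.

List the clocked oracle machines so that each appears infinitely often. For the next machine, choose a multiple $n$ of $8$ so large that no entry for length $n$ has been read or changed. Apply Lemma 9 with $t=1/\zeta=2^{n/8}$, keeping the rest of the oracle fixed, and let $\mathcal C_n=\{f\}$. The machine reads at most $t2^n<2^{2n}$ entries over all inputs of length $n$, so some auxiliary table is unread. Copying $f$ into that table gives $f$ a linear-size oracle circuit. At all unused lengths, $\mathcal C_n$ consists of the constant $1$, which the learner outputs. □

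### 4.3 The Threshold for CSQ Learners

Correlational queries can imitate the walk above once the mean of the target exceeds $\tau$ in absolute value. Every function is within about $\tau/2$ of such a target.

**Theorem 12** (The Black-Box Threshold)**.** *Let $\tau\le1/4$, $0<\eta\le1/6$ and $1\le t\le\frac{\eta\tau}4\min\{2^Q,2^{n/4}\}$. For every $t$-call construction there is a class $\mathcal C$, and a CSQ learner for it with $Q$ queries, tolerance $\tau$ and error $\tau$, such that $\mathrm{dist}(f,\mathcal C)\le(1/2+\eta)\tau$.*

*Proof.* Put $\zeta=\eta\tau/2$ and use the binary tree of depth $Q-1$. The learner first asks for the correlation with the constant $1$. It sets $\sigma=1$ if the answer is positive, and $\sigma=-1$ otherwise. At each internal node it asks for the correlation with $\sigma\varphi_v$, where $v$ is the first child. It moves to $v$ on a positive answer, and to the other child otherwise. At a leaf $\ell$ it outputs $h_\ell$. Each call reads at most one entry, so Lemma 9 applies.

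Obtain $c$ from $f$ by changing minority values to the majority value, one at a time, until $\mu=|\mathbb E[c]|$ exceeds $\tau+2\zeta$. Then
$$\mathrm{dist}(f,c)\le\tau/2+\zeta+2^{-n}\le\tau/2+2\zeta=(1/2+\eta)\tau.$$
Let $\mathcal C=\{c\}$. With valid answers, $\sigma$ is the sign of $\mathbb E[c]$. A closed node $v$ has $\langle c,\sigma\varphi_v\rangle=-\mu<-\tau$, while the child in property 2 has $\langle c,\sigma\varphi_v\rangle\ge\mu-2\zeta>\tau$. As in Theorem 10, the learner avoids closed nodes. Its error is at most $4\zeta+\mathrm{dist}(f,c)\le(1/2+3\eta)\tau\le\tau$. □

## 5 Hardness Beyond $\tau/2$ Yields Circuit Lower Bounds

We now drop the black-box restriction. The key point is that changing slightly more than a $\tau/2$ fraction of a function can convey $\Omega(\log^2(1/\tau))$ bits to a CSQ learner.

Call a family $(F_z)_{z\in\{0,1\}^s}$ of Boolean functions on $X$ *efficient* if $F_z(x)$ is computable from $(z,x)$ in time $\mathsf{poly}(n,s)$. When $s=\Omega(n\log n)$, an efficient family can include all circuits with up to $\Omega(s/\log s)$ gates.

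**Lemma 13** (CSQ-Learnable Approximations)**.** *Fix $0<\eta<1/2$. There is a constant $C$ such that the following holds for all sufficiently small $\tau$, all $n\ge C\log(1/\tau)$ and all $s\le\log^2(1/\tau)/C$. For every efficient family $(F_z)$ there is a class $\mathcal C$ such that $\mathrm{dist}(F_z,\mathcal C)<(1/2+\eta)\tau$ for all $z$, and $\mathcal C$ is CSQ learnable with tolerance $\tau$ and error $2\tau$ in time $\mathsf{poly}(n,1/\tau)$.*

*Proof.* Let $\theta=\eta/8$, and let $p=2^{-\ell}$ be the largest power of two that is at most $\eta/4$. Choose a multiple $\delta$ of $2^{-n}$ with $(1+\eta)\tau/2\le\delta<(1/2+\eta)\tau$. Let $k$ be the largest integer with $p^k\ge4\delta$, so that $k=\Theta(\log(1/\tau))$. Put $d=\lceil\log(1/\tau)\rceil$ and $B=\lceil(\theta\delta)^{-2}\rceil$. After padding, write $z=(z_1,\dots,z_k)$ with $z_i\in\{0,1\}^d$.

**Features.** We use $m=Bk2^d$ features $u_j:X\to\{0,1\}$, indexed by triples $j=(b,i,a)\in[B]\times[k]\times\{0,1\}^d$. Take the generator of Fact 6 with $m\ell$ output bits and bias $\xi=p^{k+1}/(4m)$. Its seed has $O(\log(1/\tau))$ bits, so we can read it from $x$. Each feature is the AND of its own $\ell$ output bits.

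An AND has Fourier $\ell_1$-norm one. So a product of $h$ distinct features has mean within $\xi$ of $p^h$. Put $v_j=u_j-p$. The Gram matrix of the $v_j$ differs from $p(1-p)I$ by at most $4\xi$ in each entry, so its operator norm is at most $p+4m\xi\le1$. It follows that $\sum_j\langle F_z,v_j\rangle^2\le1$.

**Concepts.** Fix $z$. By averaging, there is an index $b$ such that
$$|\langle F_z,v_{b,i,a}\rangle|\le\theta\delta\qquad\text{for all }i,a.\tag{4}$$
Call the $k$ features $(b,i,z_i)$ *selected*, and let $R$ be the set on which they all equal $1$. Its density is at least $p^k-\xi\ge2\delta$. So there are a sign $\sigma$ and a set $H\subseteq R$ of density exactly $\delta$ on which $F_z=-\sigma$. Define $c_z=F_z+2\sigma1_H$, and let $\mathcal C$ be the class of all $c_z$. Then $\mathrm{dist}(F_z,c_z)=\delta$.

**The selected features stand out.** Consider the functions $1_Rv_j$ for unselected $j$. Their Gram matrix is entrywise within $4\xi$ of $p^{k+1}(1-p)I$, so its norm is at most $2p^{k+1}<8\delta$. Since $H\subseteq R$,
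$$\sum_{j\text{ unselected}}\langle1_H,v_j\rangle^2\le8\delta^2.$$
Hence all but at most $L=\lceil8/\theta^2\rceil$ unselected features satisfy $\langle1_H,v_j\rangle\le\theta\delta$. Call the features that do so *ordinary*. A selected feature has $\langle1_H,v_j\rangle=(1-p)\delta$.

For the query $g_j=2u_j-1$ we have
$$\sigma\langle c_z,g_j\rangle=\sigma(2p-1)\mathbb E[c_z]+2\sigma\langle F_z,v_j\rangle+4\langle1_H,v_j\rangle.$$
The first term does not depend on $j$. By (4), among the features with first index $b$, the value for a selected feature exceeds the value for an ordinary one by at least
$$4\delta(1-p-2\theta)\ge2(1+\eta)(1-\eta/2)\tau>2\tau.$$
Valid answers therefore preserve this order.

**The learner.** Query all the $g_j$. For each pair $(b,\sigma)$ and each $i$, keep the $L+1$ strings $a$ for which $\sigma$ times the answer to $g_{b,i,a}$ is largest. Taking the product over $i$ gives at most $2B(L+1)^k=\mathsf{poly}(1/\tau)$ candidate keys in total, and $z$ is among them.

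Now query the correlation with $F_{z'}$ for each candidate $z'$, and output the $F_{z'}$ with the largest answer. Its correlation with $c_z$ is at least $1-2\delta-2\tau$, so its error is at most $\delta+\tau<2\tau$. □

**Theorem 14** (Crossing the Threshold Yields Circuit Lower Bounds)**.** *Suppose there are constants $\eta,\beta>0$ with the following property. For every class $\mathcal C$ that has a uniform CSQ learner with tolerance $\tau$, error $2\tau$ and $T,Q,1/\tau\le2^{\beta n}$, some $f\in\mathsf E$ satisfies $\mathrm{dist}(f,\mathcal C)\ge(1/2+\eta)\tau$ for all large $n$. Then some function in $\mathsf E$ requires circuits of size $\Omega(n^2/\log n)$ for all large $n$.*

*Proof.* We may assume $\eta<1/2$. Take $\tau=2^{-\lfloor\alpha n\rfloor}$ for a sufficiently small constant $\alpha>0$. Then Lemma 13 applies with $s=\Omega(n^2)$, and its learner meets the stated bounds. Let $(F_z)$ include all circuits with up to $\Omega(n^2/\log n)$ gates. The promised $f$ is farther from $\mathcal C$ than every $F_z$, so it equals none of them. □

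Theorems 12 and 14 prove Theorem 2.

## 6 Optimal Hardness from Mistake-Bounded Learners

### 6.1 Gaining a Logarithmic Factor

Following an idea from [APY09], we split each block into segments and consider every possible set of error-free segments. We then run the weighted majority algorithm [LW94] in reverse, to defeat one copy of the learner for each possibility.

**Theorem 15** (Improved Diagonalization)**.** *Suppose $\mathcal C$ has a learner with mistake bound $M$, where $2^n\ge16M$. For every integer $1\le k\le M$, a construction with $8M4^k$ calls computes a function $f$ with $\mathrm{dist}(f,\mathcal C)>k/(32M)$.*

*Proof.* Let $b=\lceil7M/k\rceil$, so that $7M\le kb\le8M$. Cut $X$ into consecutive blocks of $2kb$ points, and set $f=1$ on any leftover points. There are at least $2^n/(32M)$ full blocks. Split each into $2k$ segments of $b$ points.

To label a block, start one copy of the learner for each set of $k$ segments. Each copy has initial weight $1$ and sees only the points in its own segments. Process the points in order. Give each point the label opposite to the weighted majority prediction of the copies that see it, breaking ties in a fixed way. Among those copies, multiply the weight by $1/2$ after a mistake and by $3/2$ otherwise. This uses at most $kb\binom{2k}k\le8M4^k$ calls.

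The total weight never increases, so it remains at most $4^k$. A copy with at most $M$ mistakes would finish with weight at least $(3/2)^{7M}3^{-M}>4^M\ge4^k$. Hence every copy makes more than $M$ mistakes.

If some $c\in\mathcal C$ disagreed with $f$ on at most $k$ points of the block, it would agree with $f$ on $k$ entire segments. The copy for those segments would then violate the mistake bound. So every full block contains more than $k$ disagreements. □

### 6.2 A Matching Black-Box Bound

Our remaining results on mistake bounds modify each function $F_z$ on a small set, chosen so that the locations of the examples labelled $-1$ reveal $z$.

**Lemma 16.** *Let $(H_z)$ be a family of subsets of $X$ such that every set of $K$ points is disjoint from at most $L$ of them. Given Boolean functions $F_z$, let $c_z$ equal $1$ on $H_z$ and $F_z$ elsewhere. Then $\{c_z\}$ has a learner with mistake bound $K+\log L$. Each of its predictions consults at most $L$ of the functions $F_z$.*

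*Proof.* Predict $1$, except on points already seen with label $-1$, until $K$ distinct such points have been seen. This costs at most $K$ mistakes. These points lie outside $H_z$ for the target $z$. List the at most $L$ indices whose sets avoid all of them. From then on, predict by the majority of the listed concepts that are still consistent. Each further mistake removes at least half of those concepts. □

The next proof hides the constructed function at a rarely examined key, as is common in oracle constructions (e.g., [Wil85]).

**Theorem 17** (Optimality)**.** *For every $M$ and every $t$-call construction, there is a class $\mathcal C$ with a learner of mistake bound $M$ such that $\mathrm{dist}(f,\mathcal C)\le13s/M$, where $s=\lceil\log(2tnM^2)\rceil$.*

*Proof.* The claim is trivial if $M\le13s$. Otherwise let $K=\lfloor M/2\rfloor$, $p=2s/K\le6s/M$ and $L=\lceil2n/p\rceil\le nM$. For each $z\in\{0,1\}^s$, put each point into $H_z$ independently with probability $p$.

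Since $pKL\ge nK+sL$, the probability that some $K$ points avoid some $L$ of the sets is at most $2^{nK+sL}e^{-pKL}<1/2$. By Markov's inequality, the average density of the sets is at most $2p$ with probability at least $1/2$. Fix sets with no such $K$ points and with average density at most $2p$. For any functions $F_z$, Lemma 16 gives a learner with mistake bound $K+\log L\le M$.

First set every $F_z\equiv1$, and let $f_0$ be the constructed function. Each input consults at most $tL$ keys. By averaging, there is a key $z$ for which the density of $H_z$, plus the fraction of inputs that consult $z$, is at most
$$2p+tL/2^s\le13s/M.$$
Reset this one function $F_z$ to $f_0$, and let $f$ be the new constructed function. If $x\notin H_z$ and $x$ did not consult $z$, then $f(x)=f_0(x)=c_z(x)$. □

Theorem 3 follows from Theorem 17 and from Theorem 15 with $k=\min\{M,\lfloor\frac12\log(t/8M)\rfloor\}$. With membership queries the key can simply be written into the truth table, which is a folklore device.

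**Proposition 18.** *Let $s=n+\lceil\log t\rceil+1\le2^n$. For every $t$-call construction there is a class $\mathcal C$, exactly learnable with $s$ membership queries, such that $\mathrm{dist}(f,\mathcal C)\le s/2^n$.*

*Proof.* Let $c_z$ spell out $z$ on the first $s$ points and equal $F_z$ elsewhere. The learner reads $z$ and outputs $c_z$. With every $F_z\equiv1$, all inputs together consult at most $t2^n<2^s$ keys. Setting $F_z=f$ at an unconsulted key leaves $f$ unchanged. □

### 6.3 Polynomial Improvements Are Equivalent to Exponential Lower Bounds

We now make the sets $H_z$ explicit and efficiently decodable. Building up candidates from shorter pieces is a technique from group testing [NPR11]. It is essential here that the mistake bound be linear in $1/\delta$.

**Lemma 19.** *There is a constant $\kappa'$ such that, for every efficient family $(F_z)_{z\in\{0,1\}^s}$ and every $0<\delta<1$, some class $\mathcal C$ satisfies $\mathrm{dist}(F_z,\mathcal C)\le\delta$ for all $z$ and is learnable with mistake bound $(n+s)^{\kappa'}/\delta$ in time $\mathsf{poly}(n,s,1/\delta)$.*

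*Proof.* Let $\ell=n+s+1$ and $D=\ell^\kappa$. Let $2^m$ be the least power of two that is at least $sD^2/\delta$, and put $K=D2^m$. Encode points and prefixes of keys injectively as $\ell$-bit strings, and take $\Gamma$ from Fact 7. For $w\in\{0,1\}^m$ define
$$H_{z,w}=\{x:\ \Gamma(x)\cap(\Gamma(u)\oplus w)\ne\emptyset\text{ for some nonempty prefix }u\text{ of }z\}.$$
For a random $w$, each $x$ lies in $H_{z,w}$ with probability at most $sD^2/2^m\le\delta$. Let $c_{z,w}$ equal $1$ on $H_{z,w}$ and $F_z$ elsewhere, and let $\mathcal C$ be the class of all $c_{z,w}$. Then every $F_z$ is within $\delta$ of $\mathcal C$.

Fix a set $Y$ of $K$ points and a shift $w$. Call a string $u$ *alive* if $\Gamma(u)\oplus w$ is disjoint from $\bigcup_{x\in Y}\Gamma(x)$. Fewer than $K$ strings are alive, since otherwise two disjoint sets would each cover more than half of $\{0,1\}^m$.

The set $H_{z,w}$ avoids $Y$ exactly when every nonempty prefix of $z$ is alive. We find all such $z$ by extending prefixes one bit at a time, keeping fewer than $K$ at each length. Doing this for every $w$ produces the list in Lemma 16 in time $\mathsf{poly}(n,s,1/\delta)$, with $L=2^mK$. The mistake bound is $K+\log L\le3K\le6sD^3/\delta$. □

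Call a uniform mistake-bounded learner *$\beta$-small* if $n\le M\le T\le2^{\beta n}$.

**Theorem 20** (Equivalence)**.** *The following statements are equivalent, where all bounds are required for all large $n$.*

1. *There are $\gamma,\beta>0$ such that, for every class $\mathcal C$ with a $\beta$-small learner, some $f\in\mathsf{DTIME}(\mathsf{poly}(T))$ has $\mathrm{dist}(f,\mathcal C)\ge M^{\gamma-1}$.*
2. *For some $\beta>0$, the same holds with $\mathrm{dist}(f,\mathcal C)\ge1/2-1/T$.*
3. *Some function in $\mathsf E$ requires circuits of size $2^{\Omega(n)}$.*

*Proof.* Statement 2 implies statement 1 with $\gamma=1/2$.

Assume statement 1, with $\gamma<1$ without loss of generality. Fix an integer $C>\kappa'/\gamma$. Apply Lemma 19 with
$$s=2^{\lfloor\alpha n\rfloor},\qquad M=s^C,\qquad\delta=(n+s)^{\kappa'}/M,$$
and with a family that includes all circuits with up to $\Omega(s/\log s)$ gates. For large $n$ we have $\delta<M^{\gamma-1}$. The learner runs in time $s^{O(1)}$, with an exponent independent of $\alpha$, so it is $\beta$-small when $\alpha>0$ is small enough. The promised $f$ lies in $\mathsf E$ and is farther than $\delta$ from $\mathcal C$. It therefore equals no $F_z$, which proves statement 3.

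Assume statement 3. By the hardness amplification theorem of [IW97], there are $g\in\mathsf E$ and $\alpha>0$ such that, for all large $\ell$, no circuit of size $2^{\alpha\ell}$ agrees with $g$ on more than a $1/2+2^{-\alpha\ell}$ fraction of the $\ell$-bit inputs.

Every concept in a class with a $\beta$-small learner has a circuit of size $T^a$, for an absolute constant $a\ge1$. To see this, present points on which the learner errs for as long as one exists. After at most $M$ of them its prediction rule equals the concept, and we can hard-wire this history.

Let $f$ apply $g$ to the first $\ell=\lceil(a/\alpha)\log T\rceil$ bits of its input. We have $\ell\le n$ when $\beta$ is small. Averaging over the remaining input bits gives $\mathrm{dist}(f,\mathcal C)\ge1/2-1/T$. □

## 7 Directions for Further Work

Theorem 10 and Corollary 11 do not rule out a non-relativizing construction from fully adaptive SQ learners. One exists if circuit acceptance probabilities can be approximated in deterministic polynomial time. Does every such construction imply some nontrivial derandomization? It would also be interesting to make the containment in Corollary 11 hold at all large input lengths.

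For exact learners, the construction of [KKO13] guarantees one disagreement with every concept, while Proposition 18 limits $t$-call constructions to $n+\log t+O(1)$ disagreements. We leave the optimal number open.

## References

[AGG+21] S. Arunachalam, A. Grilo, T. Gur, I. C. Oliveira, and A. Sundaram. Quantum learning algorithms imply circuit lower bounds. In *FOCS*, 2021.

[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3):289–304, 1992.

[APY09] N. Alon, R. Panigrahy, and S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. In *APPROX-RANDOM*, 2009.

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

[CMY23] Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

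[DPVV23] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.

[FK09] L. Fortnow and A. Klivans. Efficient learning algorithms yield circuit lower bounds. *J. Comput. Syst. Sci.*, 75(1):27–36, 2009.

[GW02] O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. In *RANDOM*, 2002.

[HH11] R. Harkins and J. Hitchcock. Exact learning algorithms, betting games, and circuit lower bounds. In *ICALP*, 2011.

[HK18] W. Hoza and A. Klivans. Preserving randomness for adaptive algorithms. In *APPROX-RANDOM*, 2018. arXiv:1611.00783.

[IW97] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In *STOC*, 1997.

[KKO13] A. Klivans, P. Kothari, and I. C. Oliveira. Constructing hard functions from learning algorithms. ECCC Report TR13-129, Revision 1, 2013.

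[LW94] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[NPR11] H. Ngo, E. Porat, and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. In *ICALP*, 2011.

[OS17] I. C. Oliveira and R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness. In *CCC*, 2017.

[SZ99] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 58(2):376–403, 1999.

[TUZ07] A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[Vol14] I. Volkovich. On learning, lower bounds and (un)keeping promises. In *ICALP*, 2014.

[Wil85] C. Wilson. Relativized circuit complexity. *J. Comput. Syst. Sci.*, 31(2):169–181, 1985.

[WW26] M. Wu and M. Wang. Circuit lower bounds for extended gate bases from subexponential counting. arXiv:2611.02560, 2026.
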